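\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\V}{\mathcal V}
\newcommand{\HH}{\mathbb H}
\newcommand{\EE}{\mathscr E}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{Counterexamples and a sharp stability threshold for the maximum principle of fully coupled forward-backward stochastic systems with jumps under partial information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the necessary maximum principle for fully coupled forward-backward systems driven by a Brownian motion and a Poisson random measure of finite intensity. The controls are unconstrained and adapted to an arbitrary subfiltration. Using either noise alone, we construct a system with smooth Lipschitz coefficients and a convex quadratic cost which, for its given boundary data, has exactly one solution for every square integrable control. Its linearization is the same decoupled equation along all trajectories, its state is pathwise differentiable in the control, and its adjoint process is unique and bounded. Nevertheless, the optimal control violates the maximum principle.

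We then determine how much stability restores the principle, for coefficients with bounded Lipschitz derivatives and costs with Lipschitz gradients. Suppose that the state depends on the control with mean square modulus of continuity $\mu$, and that the adjoint process lies in $L^\gamma$. For $2<\gamma\le\infty$, the principle holds for all such problems if and only if $\epsilon/\mu(\epsilon)^2\notin L^{\gamma-1}(0,1)$. For $\gamma=2$, it does so if and only if $\liminf_{\epsilon\downarrow0}\mu(\epsilon)/\epsilon<\infty$.
\end{abstract}

\section{Introduction}

In many control problems of economics and finance, decisions are based on less information than the noise generates, for instance on delayed observations. The maximum principle is well suited to such problems, because the information enters it only through a conditional expectation of the Hamiltonian.

Baghery and {\O}ksendal \cite{BaOk} proved a principle of this kind for forward jump diffusions. {\O}ksendal and Sulem \cite{OkSu} added a backward equation which does not act on the forward one. Meng treated fully coupled forward-backward stochastic differential equations (FBSDEs), first with Brownian noise \cite{Meng1} and then with jumps \cite{Meng}. In \cite{Meng}, a control of finite cost is admissible as soon as the state equation has a unique solution. The necessary condition \cite[Theorem 4.1]{Meng} assumes that the adjoint equation is solvable, and it takes for granted that the state can be differentiated with respect to the control.

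Other works on coupled systems impose structural conditions which make the state a Lipschitz function of the control. Wu \cite{Wu} uses monotonicity, while Hu, Ji and Xue \cite{HJX} and Li and Hu \cite{LiHu} use weak coupling. Yong \cite{Yong} takes a different route through Ekeland's variational principle, and arrives at conditions which contain undetermined multipliers.

For a deterministic two-point boundary value problem, no structural condition is needed. Unique solvability and a nondegenerate linearization are enough, by the implicit function theorem. In this paper we show that this is false in the presence of noise, and we find the exact stability that has to be assumed instead. The following results hold for every subfiltration.

\begin{enumerate}
\item \emph{The adjoint equation can miss an arbitrary term of the cost} (Theorem \ref{thm:main}). Let $F$ be any bounded continuous function. There is a smooth system, uniquely solvable for every square integrable control $v$ and with a decoupled linearization, whose cost is
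\[
J(v)=\frac12E\int_0^Tv_t^2dt+E\,F\Big(\int_0^T\alpha(t)v_tdt\Big)+\text{const},
\]
but whose Hamiltonian satisfies $\nabla_vH=v_t$ at every control. Here $\alpha$ is a fixed bump function. For a suitable $F$, the functional $J$ is strongly convex and its minimizer is not stationary. In particular, \cite[Theorem 4.1]{Meng} is false if the derivative of the state is understood pathwise.

\item \emph{An integral test decides when the principle holds} (Theorems \ref{thm:nec} and \ref{thm:sharp}). Consider problems whose coefficients have bounded Lipschitz derivatives and whose costs have Lipschitz gradients. Suppose that a perturbation of size $\epsilon$ of the optimal control moves the state by $O(\mu(\epsilon))$ in mean square norm, and that the adjoint process lies in $L^\gamma$ with $2<\gamma<\infty$. Stationarity follows for all such problems if and only if
\[
\int_0^1\Big(\frac{\epsilon}{\mu(\epsilon)^2}\Big)^{\gamma-1}d\epsilon=\infty .
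\]
The critical H\"older exponent is thus $\gamma/(2\gamma-2)$. We also settle both endpoints. At $\gamma=2$ the test changes form: no modulus with $\mu(\epsilon)/\epsilon\to\infty$ is sufficient, however slowly this ratio grows.

\item \emph{With jumps, the principle already fails in dimension one} (Theorem \ref{thm:scalar}). The example is again uniquely solvable for every square integrable control and has a decoupled linearization.
\end{enumerate}

In all our examples, the backward equation acts on the forward one only through the presence of $y$ in the drift. The examples are solvable for their given boundary data, which is what admissibility means in \cite{Meng}, but not for all boundary data.

Several ingredients are known. Lipschitz FBSDEs without a solution go back to Antonelli \cite{Anto}; see also \cite{FrIm}. The pathwise derivative of an indicator does not give the derivative of its mean, a familiar fact in Monte Carlo sensitivity analysis \cite[Section 7.2]{Glas}. The duality identity used in Section 3 is the one behind the verification theorem of \cite{Meng}. Combining duality with a Lipschitz estimate, so as to avoid differentiating the state, is done in \cite{LiHu}, and we claim no novelty for the positive result in the Lipschitz case. Our truncation of the adjoint process is the usual one in real interpolation \cite{BeLo}. The new device is to use nonexistence on a rare event to impose an extra equation on the solution. This equation selects one of several regular branches, and it leaves no trace in the linearization. We know of no earlier counterexample with a well-posed linearization, and of no earlier form of the integral test.

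Section 2 contains the assumptions and definitions. Section 3 proves the maximum principle under the integral test. Section 4 gives the main construction, and Section 5 uses it to show that the test is sharp. Section 6 treats the one-dimensional example.

\section{Statement of the optimal control problem}

Let $B$ be a $d$-dimensional Brownian motion. Let $\tilde N$ be an independent Poisson random measure whose characteristic measure $\pi$ on $\EE$ is finite, and put $N(de,dt)=\tilde N(de,dt)-\pi(de)dt$. We allow $d=0$ or $\pi=0$, but not both. The augmented natural filtration of the noise is $(\F_t)$. Every square integrable $(\F_t)$-martingale is a constant plus stochastic integrals with respect to $B$ and $N$, with unique square integrable integrands; see \cite{TaLi}.

We fix an arbitrary subfiltration $\G_t\subseteq\F_t$. Let $\V$ be the set of c\`adl\`ag, $(\G_t)$-adapted processes $v$ with values in a given Euclidean space and with $\|v\|^2:=E\int_0^T|v_t|^2dt<\infty$. The state $\Theta=(x,y,z,r)$ takes values in $\R^n\times\R^m\times\R^{m\times d}\times L^2_\pi(\R^m)$. We write $\HH$ for the space of such processes with $x,y$ adapted and c\`adl\`ag, $z,r$ predictable, and
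\[
\|\Theta\|^2:=E\Big[\sup_{t\le T}\big(|x_t|^2+|y_t|^2\big)+\int_0^T\big(|z_t|^2+|r_t|_{L^2_\pi}^2\big)dt\Big]<\infty .
\]
Following \cite{Meng}, we consider the system
\begin{equation}\label{eq:state}
\left\{
\begin{aligned}
dx_t&=b(t,\Theta_t,v_t)dt+g(t,\Theta_t,v_t)dB_t+\int_\EE\sigma(t,\Theta_t,v_t,e)N(de,dt),\\
dy_t&=-f(t,\Theta_t,v_t)dt+z_tdB_t+\int_\EE r_t(e)N(de,dt),\\
x_0&=a,\qquad y_T=\xi\in L^2(\F_T),
\end{aligned}\right.
\end{equation}
and minimize
\begin{equation}\label{eq:cost}
J(v)=E\Big[\int_0^Tl(t,\Theta_t,v_t)dt+\phi(x_T)+h(y_0)\Big].
\end{equation}
In jump integrals, c\`adl\`ag arguments are always replaced by their left limits. We make the following assumption throughout.

\medskip
\noindent\textbf{(A)} The coefficients are deterministic and measurable. The maps $b,g,\sigma,f$ are Fr\'echet differentiable in $(\Theta,v)$, and their derivatives are bounded and Lipschitz, uniformly in $(t,e)$. The functions $l,\phi,h$ have Lipschitz gradients, uniformly in $t$. The values of $b,g,\sigma,f,l,\nabla l$ at $(\Theta,v)=0$ are bounded.
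\medskip

A control $v\in\V$ is \emph{admissible} if \eqref{eq:state} has exactly one solution $\Theta^v$ in $\HH$. A \emph{direction} is a process $\theta\in\V$ with $|\theta|\le1$. An admissible control $u$ is a \emph{local minimum} if, for each direction $\theta$ and all small $\epsilon>0$, the control $u+\epsilon\theta$ is admissible and $J(u+\epsilon\theta)\ge J(u)$. Uniqueness of controls is meant up to $dt\otimes P$-null sets.

The Hamiltonian is
\[
H(t,\Theta,v,p,q,\beta,k)=(p,b)+(q,g)+\int_\EE(\beta(e),\sigma(e))\pi(de)-(k,f)+l .
\]
An \emph{adjoint process} of an admissible control $u$ is a solution of
\begin{equation}\label{eq:adj}
\left\{
\begin{aligned}
dk_t&=-\nabla_yH(t)dt-\nabla_zH(t)dB_t-\int_\EE\nabla_rH(t)(e)N(de,dt),\\
dp_t&=-\nabla_xH(t)dt+q_tdB_t+\int_\EE\beta_t(e)N(de,dt),\\
k_0&=-\nabla h(y^u_0),\qquad p_T=\nabla\phi(x^u_T),
\end{aligned}\right.
\end{equation}
such that $(k,p,q,\beta)$ has the measurability and integrability required in $\HH$. The argument $(t)$ stands for $(t,\Theta^u_t,u_t,p_t,q_t,\beta_t,k_t)$. The adjoint process is \emph{of class} $L^\gamma$ if
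\[
\Lambda_t:=|p_t|+|q_t|+|\beta_t|_{L^2_\pi}+|k_t|
\]
belongs to $L^\gamma(dt\otimes P)$. It is always of class $L^2$. We call $u$ \emph{stationary}, for this adjoint process, if
\begin{equation}\label{eq:stat}
E[\nabla_vH(t)\,|\,\G_t]=0\qquad\text{for a.e. }t\in[0,T].
\end{equation}
This is the conclusion of \cite[Theorem 4.1]{Meng}.

A \emph{modulus} is a continuous, strictly increasing function $\mu$ on $[0,1]$ with $\mu(0)=0$ and $\mu(\epsilon)\ge\epsilon$. An admissible control $u$ is \emph{$\mu$-stable} if, for each direction $\theta$, the control $u+\epsilon\theta$ is admissible for small $\epsilon>0$ and
\[
\|\Theta^{u+\epsilon\theta}-\Theta^u\|=O(\mu(\epsilon))\qquad(\epsilon\downarrow0).
\]
For $2\le\gamma\le\infty$ we introduce the condition
\begin{equation}\label{eq:test}\tag{$T_\gamma$}
\begin{cases}
\ \liminf_{\epsilon\downarrow0}\mu(\epsilon)/\epsilon<\infty&\text{if }\gamma=2,\\[2pt]
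\ \epsilon/\mu(\epsilon)^2\notin L^{\gamma-1}(0,1)&\text{if }2<\gamma\le\infty .
\end{cases}
\end{equation}

\section{A Partial Information Necessary Maximum Principle}

In this section we prove that \eqref{eq:test} is sufficient for stationarity. We begin with an estimate for the error of the first order expansion of the cost.

\begin{lem}\label{lem:dual}
Let $u,v$ be admissible, and let $u$ have an adjoint process. Put
\[
\delta=\|\Theta^v-\Theta^u\|+\|v-u\|,\qquad D(K)=\Big(E\int_0^T\Lambda_t^2\one_{\{\Lambda_t>K\}}dt\Big)^{1/2}.
\]
There is a constant $C$, depending only on $T$, $\pi(\EE)$ and the bounds in {\rm(A)}, such that for all $K\ge1$
\[
\Big|J(v)-J(u)-E\int_0^T(\nabla_vH(t),v_t-u_t)dt\Big|\le C\big(K\delta^2+D(K)\delta\big).
\]
\end{lem}

\begin{proof}
Let $\Delta$ denote the value along $(\Theta^v,v)$ minus the value along $(\Theta^u,u)$, with the adjoint process of $u$ kept fixed. Apply It\^o's product formula to $(p_t,\Delta x_t)+(k_t,\Delta y_t)$. In each stochastic integral, a process with square integrable supremum multiplies a square integrable integrand. These integrals are therefore martingales, by the Burkholder--Davis--Gundy inequality. The covariations have integrable variation. Since $\Delta x_0=0$ and $\Delta y_T=0$, we obtain
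\[
E\big[(\nabla\phi(x^u_T),\Delta x_T)+(\nabla h(y_0^u),\Delta y_0)\big]
=E\int_0^T\big[\Delta H-\Delta l-(\nabla_\Theta H(t),\Delta\Theta_t)\big]dt .
\]
The quantity to be estimated is thus $E[\int_0^TR^H_tdt+R^\phi+R^h]$, where $R^H,R^\phi,R^h$ are the first order Taylor remainders of $H$ in $(\Theta,v)$, of $\phi$ and of $h$.

By (A), $E[|R^\phi|+|R^h|]\le C\delta^2$. Let $\delta_t=|\Delta\Theta_t|+|v_t-u_t|$. The remainders of $b,g,\sigma,f$ are at most $C\min(\delta_t,\delta_t^2)$, and that of $l$ is at most $C\delta_t^2$. Hence
\[
|R^H_t|\le C\Lambda_t\min(\delta_t,\delta_t^2)+C\delta_t^2\le 2CK\delta_t^2+C\Lambda_t\one_{\{\Lambda_t>K\}}\delta_t .
\]
Integrate and apply the Cauchy--Schwarz inequality.
\end{proof}

\begin{thm}\textbf{(The Necessary Maximum Principle)}\label{thm:nec}
Assume {\rm(A)}. Let $2\le\gamma\le\infty$, and let $\mu$ be a modulus satisfying \eqref{eq:test}. Then every $\mu$-stable local minimum with an adjoint process of class $L^\gamma$ is stationary.
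\end{thm}

\begin{proof}
Let $u$ be such a local minimum. Suppose that $E\int_0^T(\nabla_vH(t),\theta_t)dt<0$ for some direction $\theta$. We apply Lemma \ref{lem:dual} to $v=u+\epsilon\theta$, for which $J(v)\ge J(u)$ and $\delta=O(\mu(\epsilon))$. It gives $c>0$ and $\epsilon_0\in(0,1)$ such that
\begin{equation}\label{eq:key}
2c\epsilon\le K\mu(\epsilon)^2+D(K)\mu(\epsilon)\qquad\text{for all }K\ge1,\ 0<\epsilon<\epsilon_0 .
\end{equation}

Let $\gamma=2$, and choose $\epsilon_j\downarrow0$ with $\mu(\epsilon_j)\le C\epsilon_j$. Dividing \eqref{eq:key} by $\epsilon_j$ and passing to the limit gives $2c\le CD(K)$ for all $K\ge1$. This is impossible, because $D(K)\to0$ as $K\to\infty$.

Let $\gamma>2$, and put $K_\epsilon=c\epsilon/\mu(\epsilon)^2$. If $1\le K<K_\epsilon$, then $K\mu(\epsilon)^2<c\epsilon$, and \eqref{eq:key} yields
\[
c\epsilon\le D(K)\mu(\epsilon)\le D(K)(c\epsilon/K)^{1/2}.
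\]
Consequently
\begin{equation}\label{eq:level}
\{\epsilon\in(0,\epsilon_0):K_\epsilon>K\}\subseteq\Big(0,\frac{D(K)^2}{cK}\Big],\qquad K\ge1 .
\end{equation}
If $\gamma=\infty$, then $D(K)=0$ for large $K$, so $K_\epsilon$ is bounded on $(0,\epsilon_0)$. If $\gamma<\infty$, then \eqref{eq:level} and Fubini's theorem give
\[
\int_0^{\epsilon_0}K_\epsilon^{\gamma-1}d\epsilon
\le\epsilon_0+\frac{\gamma-1}{c}\int_1^\infty K^{\gamma-3}D(K)^2dK
\le\epsilon_0+\frac{\gamma-1}{c(\gamma-2)}E\int_0^T\Lambda_t^\gamma dt<\infty .
\]
Since $K_\epsilon$ is bounded on $[\epsilon_0,1]$, both cases contradict \eqref{eq:test}.

As $-\theta$ is a direction whenever $\theta$ is, we conclude that $E\int_0^T(\nabla_vH(t),\theta_t)dt=0$ for all directions. Take $\theta$ to be a unit vector times $\one_G\one_{[t,t')}$, where $G\in\G_t$. Then
\[
E\Big[\one_G\,\frac1{t'-t}\int_t^{t'}\nabla_vH(s)ds\Big]=0 .
\]
The map $s\mapsto\nabla_vH(s)$ belongs to $L^2(0,T;L^2(\Omega))$. At each of its Lebesgue points $t$ we may let $t'\downarrow t$, and \eqref{eq:stat} follows.
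\end{proof}

\section{A Uniquely Solvable System without a Maximum Principle}

We first fix some auxiliary functions. Let $\alpha(t)$ be a multiple of $\exp(-1/(t(1-t)))$ on $(0,1)$ and zero elsewhere, normalized so that $\int\alpha=1$. Put
\[
\alpha_j(t)=\alpha(t-j),\qquad A=\int\alpha^2 .
\]
Let $\chi$ be smooth and nondecreasing, with $\chi=0$ on $(-\infty,\frac14]$ and $\chi=1$ on $[\frac34,\infty)$. Define
\[
\psi(s)=\lfloor s\rfloor+\chi(s-\lfloor s\rfloor),\qquad\rho(s)=\int_{-\infty}^s\chi .
\]
Both functions are smooth, with bounded derivatives of all positive orders. For each integer $j$ we have $\psi=j$ on $[j-\frac14,j+\frac14]$. The function $\rho$ is nondecreasing and vanishes on $(-\infty,\frac14]$. It satisfies $s-\rho(s)\le1$ for all $s$, and $\rho(s)<s$ for $s>0$.

The first lemma describes a feedback loop which has no solution if its input exceeds $1$ with positive probability.

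\begin{lem}\label{lem:trap}
Suppose that $\Xi_0\in L^2(\F_j)$ and $\Xi_1\in L^2(\F_{j+1})$ satisfy
\[
\Xi_1=\Xi_0+\int_j^{j+1}\alpha_j(t)E[\rho(\Xi_1)\,|\,\F_t]\,dt .
\]
Then $\Xi_0\le1$ a.s. If $\Xi_0\le0$ a.s., then $\Xi_1=\Xi_0$.
\end{lem}

\begin{proof}
Conditioning on $\F_j$ gives $\Xi_0=E[\Xi_1-\rho(\Xi_1)\,|\,\F_j]\le1$. Now let $\Xi_0\le0$. The variable $\Xi=\Xi_1-\Xi_0$ is nonnegative, and $E\Xi=E\rho(\Xi_0+\Xi)\le E\rho(\Xi)$. Since $\rho(s)<s$ for $s>0$, this forces $\Xi=0$.
\end{proof}

In this section and the next we take $T=7$. This only simplifies the notation, since the bumps $\alpha_j$ can be rescaled to fit any horizon. Let $M$ be either the first component of $B$, if $d\ge1$, or the compensated Poisson process $N(\EE,(0,t])$, if $\pi\ne0$. The variables $I_j=\int\alpha_jdM$ have a common law, and $I_j$ is $\F_{j+1}$-measurable and independent of $\F_j$.

This law has no atom in $[0,\infty)$, and its support contains $[0,\infty)$. In the Brownian case it is Gaussian. In the Poisson case, $I_j+\pi(\EE)$ is a Poisson sum of independent values of $\alpha$ at uniform points of $(0,1)$. Such a value has no atoms and has support $[0,\max\alpha]$, which gives the claim. It follows that
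\[
\tau(s)=P\big(I_1>\max(s,0)\big)
\]
is positive and continuous on $\R$, and decreases strictly to $0$ on $[0,\infty)$. Put $\tau_0=\tau(0)$ and $U_j=\tau(I_j)$. Then $U_j\in(0,\tau_0]$ and
\begin{equation}\label{eq:unif}
P(U_j<w)=w,\qquad0\le w\le\tau_0 .
\end{equation}
Let $\eta_0=\one_{(0,\tau_0/3)}-\one_{[\tau_0/3,2\tau_0/3)}$ and $\eta=\eta_0(U_2)$. The variable $\eta$ is bounded, $\F_3$-measurable and independent of $\F_2$, with $E\eta=0$ and $E\eta^2>0$.

A \emph{selector} is a Borel function $\kappa:\R\times(0,\tau_0]\to\{0,1,2,\dots\}$ with two properties:
\begin{itemize}
\item $\sup_sE\kappa(s,U_1)^2<\infty$;
\item for each $s$, almost surely $\kappa$ is constant in a neighbourhood of $(s,U_1)$.
\end{itemize}
Given a selector, let $\mathcal C\subset\R^4$ be the closure of the graph of
\begin{equation}\label{eq:graph}
(x^1,x^2,x^3)\mapsto\kappa(x^1,\tau(x^2))\,\eta_0(\tau(x^3)).
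\end{equation}
By Whitney's classical observation, $\mathcal C$ is the zero set of a smooth function $\Gamma\ge0$ which is bounded together with each of its derivatives. Indeed, write $\R^4\setminus\mathcal C$ as a countable union of open balls, let $\varphi_i\ge0$ be a smooth function which is positive exactly on the $i$th ball, and put $\Gamma=\sum_i2^{-i}\varphi_i/\|\varphi_i\|_{C^i}$. Since $\Gamma\ge0$, its gradient also vanishes on $\mathcal C$.

Let $\zeta\ge0$ be a Borel function on $(0,\tau_0]$ with $E\zeta(U_1)^2<\infty$. Our system has $n=5$, $m=3$ and a scalar control:
\begin{equation}\label{eq:ex}
\left\{
\begin{aligned}
dx^1_t&=\alpha_0v_tdt,\qquad dx^2_t=\alpha_1dM_t,\qquad dx^3_t=\alpha_2dM_t,\qquad dx^4_t=\alpha_3y^1_tdt,\\
dx^5_t&=\alpha_4\Gamma(x^1_t,x^2_t,x^3_t,x^4_t)dM_t+\alpha_5y^2_tdt,\\
dy_t&=-\big(\alpha_4\psi(x^4_t),\ \alpha_6\rho(x^5_t),\ 0\big)dt+z_tdB_t+\int_\EE r_t(e)N(de,dt),\\
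x_0&=0,\qquad y_T=\big(0,0,\zeta(U_1)\eta\big).
\end{aligned}\right.
\end{equation}
With constants $c_0\ge0$ and $c_1>0$, the cost is given by
\begin{equation}\label{eq:excost}
l=\frac12v^2+\frac{c_1}{E\eta^2}\,\alpha_3(t)(y^1+y^3)^2,\qquad\phi(x)=-c_0x^1,\qquad h=0 .
\end{equation}
Assumption (A) holds, and none of the data depends on $(\G_t)$.

Taken alone, the loop formed by $x^4$ and $y^1$ allows $x^4$ to end at any integer. The loop formed by $x^5$ and $y^2$ is solvable only if the noise in $x^5$ is switched off, and this selects the integer. The next lemma makes the mechanism precise. We write
\[
S^v=\int_0^1\alpha_0(t)v_tdt,\qquad\kappa^v=\kappa(S^v,U_1),
\]
and let $\mathbf e$ be the unit vector of the coordinate $x^1$.

\begin{lem}\label{lem:solve}
Every $v\in\V$ is admissible for \eqref{eq:ex}. The solution satisfies
\begin{equation}\label{eq:sol}
x^4_t=\kappa^v\eta\int_0^t\alpha_3,\qquad
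y^1_t=\kappa^vE[\eta\,|\,\F_t]\int_t^T\alpha_4,\qquad
y^3_t=\zeta(U_1)E[\eta\,|\,\F_t],\qquad x^5=y^2=0 .
\end{equation}
There is a constant $C$ such that, for all $u,v\in\V$,
\begin{equation}\label{eq:stab}
\|\Theta^v-\Theta^u\|^2\le C\big(\|v-u\|^2+E|\kappa^v-\kappa^u|^2\big).
\end{equation}
Moreover, the solutions have versions with the following property. For all $u,\theta\in\V$ and almost every $\omega$, there is $\epsilon_0(\omega)>0$ such that
\begin{equation}\label{eq:path}
\Theta^{u+\epsilon\theta}_t=\Theta^u_t+\epsilon\Big(\int_0^t\alpha_0(s)\theta_sds\Big)\mathbf e
\qquad\text{for all }t\le T,\ |\epsilon|<\epsilon_0(\omega).
\end{equation}
\end{lem}

\begin{proof}
The variable $S^v$ is $\F_1$-measurable, hence independent of $U_1$. The points near which $\kappa$ is constant form an open set. By Fubini's theorem, $(S^v,U_1)$ lies in this set almost surely, and $\kappa^v\in L^2(\F_2)$. By \eqref{eq:unif}, $\eta_0$ is almost surely constant near $U_2$. The function \eqref{eq:graph} is therefore almost surely constant near $(S^v,I_1,I_2)$. The only point of $\mathcal C$ above $(S^v,I_1,I_2)$ then has last coordinate $\kappa^v\eta$.

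\emph{Uniqueness.} Let $\Theta\in\HH$ be a solution, and put $X=x^4_4$. From time $4$ on, the first four coordinates of $x$ are $(S^v,I_1,I_2,X)$. Hence
\[
x^5_5=\Gamma(S^v,I_1,I_2,X)\,I_4 .
\]
Since $x^5$ is constant on $[6,7]$, we have $y^2_t=E[\rho(x^5_6)\,|\,\F_t]$ for $t\le6$. Lemma \ref{lem:trap} applies with $j=5$, $\Xi_0=x^5_5$ and $\Xi_1=x^5_6$, and gives $x^5_5\le1$ a.s.

The factor $\Gamma(S^v,I_1,I_2,X)$ is nonnegative and $\F_4$-measurable, whereas $I_4$ is independent of $\F_4$ and unbounded above. The factor must therefore vanish almost surely. This means that $X=\kappa^v\eta$. The second part of Lemma \ref{lem:trap} gives $x_6^5=0$, and so $x^5=y^2=0$.

As $X$ is an integer, $\psi(X)=X$ and $y^1_t=E[X\,|\,\F_t]\int_t^T\alpha_4$. For each $Y\in L^2(\F_2)$ we have $E[Y\eta\,|\,\F_t]=YE[\eta\,|\,\F_t]$, both sides being zero when $t\le2$. This gives the formulas for $y^1$ and $y^3$ in \eqref{eq:sol}. In particular $y^1=X$ on $[3,4]$, which gives the formula for $x^4$. Finally, $x$ and $y$ determine $z$ and $r$.

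\emph{Existence.} Define $x^1,x^2,x^3$ by their equations, and the other coordinates of $(x,y)$ by \eqref{eq:sol}. Let $(z^\eta,r^\eta)$ be the integrands representing the martingale $E[\eta\,|\,\F_t]$, chosen to vanish outside $(2,3]$. Let the three rows of $(z,r)$ be $\kappa^v(z^\eta,r^\eta)$, $0$ and $\zeta(U_1)(z^\eta,r^\eta)$. These processes belong to $\HH$, by Doob's inequality and the It\^o isometry. They solve \eqref{eq:ex}, because $\Gamma(S^v,I_1,I_2,\kappa^v\eta)=0$, $\psi(\kappa^v\eta)=\kappa^v\eta$ and $\rho(0)=0$.

The same two tools give \eqref{eq:stab}. In the versions just constructed, all coordinates other than $x^1$ depend on $v$ only through the factor $\kappa^v$. Almost surely, $\kappa(S^u+\epsilon S^\theta,U_1)=\kappa^u$ for all small $|\epsilon|$. This proves \eqref{eq:path}.
\end{proof}

\begin{lem}\label{lem:adj}
For every $v\in\V$, the linearization of \eqref{eq:ex} along $\Theta^v$ in the direction $\theta$ is
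\begin{equation}\label{eq:lin}
d\dot x_t=\big(\alpha_0\theta_t,0,0,\alpha_3\dot y^1_t,\alpha_5\dot y^2_t\big)dt,\qquad
d\dot y_t=\dot z_tdB_t+\int_\EE\dot r_t(e)N(de,dt),
\end{equation}
with $\dot x_0=0$ and $\dot y_T=0$. The control $v$ has exactly one adjoint process, namely
\begin{equation}\label{eq:exadj}
p=-c_0\mathbf e,\quad q=0,\quad\beta=0,\quad k^2=0,\quad
k^1_t=k^3_t=-\frac{2c_1}{E\eta^2}\big(\kappa^v+\zeta(U_1)\big)\eta\int_0^t\alpha_3 .
\end{equation}
Furthermore,
\begin{equation}\label{eq:J}
\nabla_vH(t)=v_t-c_0\alpha_0(t),\qquad
J(v)=\frac12\|v\|^2-c_0ES^v+c_1E\big(\kappa^v+\zeta(U_1)\big)^2 .
\end{equation}
\end{lem}

\begin{proof}
For $t\ge4$, the point $(x^1_t,\dots,x^4_t)$ lies in $\mathcal C$, the coordinate $x^4_t$ is an integer, and $x_t^5=0$. Hence $\alpha_4\nabla\Gamma$, $\alpha_4\psi'$ and $\alpha_6\rho'$ vanish along the solution. This gives \eqref{eq:lin}. It also shows that $\nabla_xH(t)=0$, whatever the values of the adjoint variables.

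Thus $p$ is a square integrable martingale with terminal value $-c_0\mathbf e$. It is therefore constant, and $q=\beta=0$. The equation for $k$ reduces to $dk_t=-\nabla_yl\,dt$ with $k_0=0$. On $[3,4]$ we have $y^1+y^3=(\kappa^v+\zeta(U_1))\eta$, and $\eta$ is independent of $\kappa^v+\zeta(U_1)$. Formulas \eqref{eq:exadj} and \eqref{eq:J} follow.
\end{proof}

The backward part of \eqref{eq:lin} does not involve $\dot x$, and the equation does not depend on $v$. It therefore remains uniquely solvable in $\HH$, with a bound independent of $v$, when arbitrary square integrable source terms and boundary data are added. Its solution as it stands is $(\int_0^t\alpha_0\theta\,ds)\mathbf e$, which is the pathwise derivative found in \eqref{eq:path}.

\begin{thm}\textbf{(Failure of the Maximum Principle)}\label{thm:main}
Let $F:\R\to\R$ be bounded and continuous. There is a problem of the form \eqref{eq:ex}--\eqref{eq:excost}, with $y_T=0$, such that the following holds for every subfiltration.
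\begin{enumerate}
\item[\rm(i)] Every $v\in\V$ is admissible and has a unique adjoint process, which is bounded. In every direction the state is pathwise differentiable, and its derivative is the unique solution of \eqref{eq:lin}.
\item[\rm(ii)] There is a constant $c$ such that, for every $v\in\V$,
\[
J(v)=\frac12\|v\|^2+EF(S^v)+c,\qquad\text{whereas}\qquad\nabla_vH(t)=v_t .
\]
\item[\rm(iii)] If $F$ is Lipschitz, then every control is $\mu$-stable with $\mu(\epsilon)=\sqrt\epsilon$.
\item[\rm(iv)] If $F=-A^{-1}\arctan$, then $J$ is strongly convex. Its unique minimizer is $\hat u=s_*\alpha_0/A$, where $s_*^3+s_*=1$, and $\hat u$ is not stationary. The only stationary control is $0$, which is not a local minimum.
\end{enumerate}
\end{thm}

\begin{proof}
Take $\zeta=0$ and $c_0=0$, and choose $c_1>0$ with $|F|\le c_1\tau_0/4$. Put
\[
\kappa(s,w)=\one_{\{w<\tau_0/2+F(s)/c_1\}} .
\]
This is a selector, by the continuity of $F$ and \eqref{eq:unif}. Moreover,
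\[
c_1E\kappa(s,U_1)^2=\frac{c_1\tau_0}2+F(s),\qquad
c_1E|\kappa(s,U_1)-\kappa(s',U_1)|^2=|F(s)-F(s')| .
\]
Since $U_1$ is independent of $\F_1$, assertions (i)--(iii) follow from Lemmas \ref{lem:solve} and \ref{lem:adj}.

For (iv), note that $(S^v)^2\le A\int_0^Tv_t^2dt$, with equality only if $v=S^v\alpha_0/A$ a.e. Together with $|\arctan''|\le3\sqrt3/8<1$, this gives strong convexity. It also gives
\[
J(v)-c\ge A^{-1}E\big[\tfrac12(S^v)^2-\arctan S^v\big].
\]
The derivative of $\frac12s^2-\arctan s$ has the sign of $s^3+s-1$. The unique optimal control is therefore the deterministic function $\hat u$. By (ii), a control is stationary only if it vanishes. Finally, the derivative of $J$ at $0$ in the direction $\theta\equiv1$ is $-1/A<0$.
\end{proof}

\begin{rem}
In case (iv), the adjoint equation gives the wrong derivative at \emph{every} control. In the direction $\theta\equiv1$, the omitted term is $EF'(S^v)<0$. Multipliers of Fritz John type do not repair the principle, because \eqref{eq:adj} has only the zero solution when the cost is multiplied by $0$. If instead $F$ is nowhere differentiable, then $J$ is not differentiable in this direction at any deterministic control, although all coefficients are smooth.
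\end{rem}

\begin{rem}
Case (iv) limits both theorems of \cite{Meng}.

The hypotheses $(H_1)$ and $(H_2)$ of the necessary principle hold, since all of $\V$ is admissible. Its integrability conditions (4.3)--(4.10) hold as well. Each of their integrands contains one of $q$, $\beta$, $\nabla_zH$, $\nabla_rH$, $\dot z$, $\dot r$, or a noise coefficient of $\dot x$, and all of these vanish. The sense in which the state is differentiated is not specified in \cite{Meng}. With pathwise derivatives, the theorem is false. With derivatives in the norm of $\HH$, it is true under (A) and the conventions of Section 2, by Theorem \ref{thm:nec} with $\mu(\epsilon)=\epsilon$.

The sufficient principle assumes that $H$ is convex in $(\Theta,v)$ on the whole space. At the control $0$ we have $H=l-k^1_t\alpha_4\psi(x^4)$. This function satisfies the minimum condition in $v$, and it is convex on the slab $|x^4-x^4_t|\le\frac14$. Convexity on a tube of fixed width around the trajectory therefore does not even imply local optimality.
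\end{rem}

\begin{rem}
Noise and coupling are both needed. If $b,g,\sigma$ do not depend on $(y,z,r)$, the standard estimates give Lipschitz stability, and Theorem \ref{thm:nec} applies. Without noise, a nondegenerate linearization gives Lipschitz stability through the finite-dimensional implicit function theorem, applied to $(y_0,\epsilon)\mapsto y_T$.

There is no conflict with Ekeland's inverse function theorem \cite{Ekel}, which requires uniformly bounded right inverses of the derivative on a full neighbourhood. Here they are available at the solutions. The system \eqref{eq:ex} has no solution if $x_0^5$ is changed to $2$, by Lemma \ref{lem:trap}. We do not know whether such an example can be uniquely solvable for all boundary data.
\end{rem}

\section{Sharpness of the Integral Test}

We now show that Theorem \ref{thm:nec} cannot be improved for any modulus and any exponent. The selector will act on a rare event on which the terminal value $\xi$ is large.

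\begin{lem}\label{lem:kappa}
Let $2\le\gamma\le\infty$, and let $\mu$ be a modulus which violates \eqref{eq:test}. Then there are $s_0\in(0,1]$, a Borel function $\zeta\ge0$ with $\zeta(U_1)\in L^\gamma$, and a selector $\kappa$ such that
\begin{equation}\label{eq:kz}
E\kappa(s,U_1)^2\le\mu(s)^2,\qquad E[\kappa(s,U_1)\zeta(U_1)]\ge\frac s2\qquad(0\le s\le s_0).
\end{equation}
In addition, $\kappa(s,\cdot)=0$ for $s\le0$ and $\kappa(s,\cdot)=\kappa(s_0,\cdot)$ for $s\ge s_0$.
\end{lem}

\begin{proof}
We define $\kappa(s,\cdot)$ for $0\le s\le s_0$ and extend it by the last two rules.

\emph{The case $\gamma>2$.} Choose $s_0$ with $w_0:=\mu(s_0)^2<\tau_0$, and let $\iota:[0,w_0]\to[0,s_0]$ be the inverse of $\mu^2$. Put
\[
\kappa(s,w)=\one_{\{w<\mu(s)^2\}},\qquad\zeta(w)=\frac{\iota(\min(2w,w_0))}{w}.
\]
By \eqref{eq:unif}, $\kappa$ is a selector, $E\kappa(s,U_1)^2=\mu(s)^2$, and for $s>0$
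\[
E[\kappa(s,U_1)\zeta(U_1)]\ge\int_{\mu(s)^2/2}^{\mu(s)^2}\frac sw\,dw=s\log2\ge\frac s2 .
\]
To see that $\zeta(U_1)\in L^\gamma$, it suffices to check that $\iota(w)/w$ belongs to $L^\gamma(0,w_0)$. For $\gamma=\infty$, this is the boundedness of $s/\mu(s)^2$. For $\gamma<\infty$, Fubini's theorem gives
\[
\int_0^{w_0}\frac{\iota(w)^\gamma}{w^\gamma}dw
=\int_0^{s_0}\gamma s^{\gamma-1}\int_{\mu(s)^2}^{w_0}\frac{dw}{w^\gamma}\,ds
\le\frac\gamma{\gamma-1}\int_0^{s_0}\Big(\frac s{\mu(s)^2}\Big)^{\gamma-1}ds<\infty .
\]

\emph{The case $\gamma=2$.} Now $s/\mu(s)\to0$ as $s\downarrow0$. The functions
\[
Q(\lambda)=\lambda+\sup_{0<s\le\lambda}\frac{s^2}{\mu(s)^2},\qquad W(\lambda)=\int_0^\lambda t^2dQ(t),
\]
with $Q(0)=W(0)=0$, are thus continuous and strictly increasing on $[0,1]$. Choose $\lambda_0\in(0,1]$ with $Q(\lambda_0)\le1$ and $w_0:=W(\lambda_0)<\tau_0$. Define $\zeta(w)=1/W^{-1}(w)$ for $w\le w_0$, and $\zeta(w)=0$ otherwise. By \eqref{eq:unif}, for $0<\lambda\le\lambda_0$,
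\begin{equation}\label{eq:tail}
E\big[\zeta(U_1)^2\one_{\{\lambda\zeta(U_1)\ge1\}}\big]
=\int_0^{W(\lambda)}\frac{dw}{W^{-1}(w)^2}=\int_0^\lambda\frac{dW(t)}{t^2}=Q(\lambda).
\end{equation}
In particular $E\zeta(U_1)^2=Q(\lambda_0)\le1$.

Let $s_0=\lambda_0Q(\lambda_0)$. For $0\le s\le s_0$, let $\lambda(s)\in[0,\lambda_0]$ solve $\lambda Q(\lambda)=s$. The function $\lambda(s)$ is continuous and satisfies $\lambda(s)\ge s$. Put
\[
\kappa(s,w)=\lfloor\lambda(s)\zeta(w)\rfloor .
\]
This function is constant near $(s,w)$ unless $w=w_0$ or $\lambda(s)\zeta(w)$ is a positive integer. For fixed $s$, the exceptions form a countable subset of $(0,\tau_0)$, which $U_1$ avoids almost surely.

For $t\ge0$ we have $\frac t2\one_{\{t\ge1\}}\le\lfloor t\rfloor\le t\one_{\{t\ge1\}}$. With $s>0$ and $\lambda=\lambda(s)$, formula \eqref{eq:tail} therefore gives
\[
E[\kappa(s,U_1)\zeta(U_1)]\ge\frac{\lambda Q(\lambda)}2=\frac s2,\qquad
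E\kappa(s,U_1)^2\le\lambda^2Q(\lambda)=\frac{s^2}{Q(\lambda)}\le\mu(s)^2 .
\]
The last inequality uses $s\le\lambda$. Hence $\kappa$ is a selector and satisfies \eqref{eq:kz}.
\end{proof}

\begin{thm}\textbf{(The Sharp Threshold)}\label{thm:sharp}
Fix the noise, the subfiltration, an exponent $2\le\gamma\le\infty$ and a modulus $\mu$. The following are equivalent.
\begin{enumerate}
\item[\rm(a)] In every problem satisfying {\rm(A)}, each $\mu$-stable local minimum with an adjoint process of class $L^\gamma$ is stationary.
\item[\rm(b)] Condition \eqref{eq:test} holds.
\end{enumerate}
If {\rm(b)} fails, then {\rm(a)} fails for the unique optimal control of a problem of the form \eqref{eq:ex}--\eqref{eq:excost}. In that problem, every control in $\V$ is admissible and the linearization is \eqref{eq:lin}.
\end{thm}

\begin{proof}
Theorem \ref{thm:nec} shows that (b) implies (a). Suppose that (b) fails. Take $s_0,\zeta,\kappa$ from Lemma \ref{lem:kappa}, and put $c_1=1$ and $c_0=\min(1,s_0/(4A))$. Let
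\[
G(s)=E\big[\kappa(s,U_1)^2+2\kappa(s,U_1)\zeta(U_1)\big].
\]
Then $G\ge0$ on $\R$, $G(0)=0$, and $G(s)\ge s$ on $[0,s_0]$. By \eqref{eq:J},
\[
J(v)-J(0)=E\Big[\frac12\int_0^Tv_t^2dt+G(S^v)-c_0S^v\Big].
\]
On $\{S^v\le s_0\}$ we have $G(S^v)-c_0S^v\ge0$. On $\{S^v>s_0\}$ we have $c_0S^v\le(S^v)^2/(4A)\le\frac14\int_0^Tv_t^2dt$. Therefore $J(v)-J(0)\ge\frac14\|v\|^2$, and $0$ is the unique optimal control.

If $\theta$ is a direction and $0<\epsilon\le s_0$, then $|S^{\epsilon\theta}|\le\epsilon$. By independence and \eqref{eq:kz}, $E(\kappa^{\epsilon\theta})^2\le\mu(\epsilon)^2$. Thus $0$ is $\mu$-stable, by \eqref{eq:stab}. Its adjoint process satisfies $\Lambda\le C(1+\zeta(U_1))$ by \eqref{eq:exadj}, and so it is of class $L^\gamma$. However, $\nabla_vH(t)=-c_0\alpha_0(t)$ is deterministic and nonzero on $(0,1)$. Hence \eqref{eq:stat} fails.
\end{proof}

\begin{rem}
For $2<\gamma<\infty$, a modulus which equals $\epsilon^{\gamma/(2\gamma-2)}(\log\frac1\epsilon)^\lambda$ near $0$ is sufficient exactly when $\lambda\le1/(2\gamma-2)$. For $\gamma=2$, no positive power of the logarithm is allowed. For $\gamma=\infty$, the condition reads $\liminf_{\epsilon\downarrow0}\mu(\epsilon)/\sqrt\epsilon=0$.
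\end{rem}

\section{A One-Dimensional Counterexample with Jumps}

Jumps can carry a scalar state across a region in which the noise coefficient vanishes. This allows both loops of Section 4 to use the same coordinate.

Assume that $\pi\ne0$, let $\nu_t=\tilde N(\EE,(0,t])$, and take $T=8$. Put
\[
\sigma_1(x)=\frac{(\frac12-x)\alpha(x)}{\alpha(\frac12)^2},\qquad\sigma_2(x)=\frac{5\alpha(x)}{\alpha(\frac13)^2}.
\]
We consider the scalar problem
\begin{equation}\label{eq:scalar}
\left\{
\begin{aligned}
dx_t&=\big[\alpha_0\tanh v_t+\alpha_2\chi(y_t)+\alpha_6y_t\big]dt
+\big[-3\alpha_1+\alpha_4\sigma_1(x_{t-})+\alpha_5\sigma_2(x_{t-})\big]d\nu_t,\\
dy_t&=-\big[\alpha_3\chi(x_t)+\alpha_7\rho(x_t-4)\big]dt+z_tdB_t+\int_\EE r_t(e)N(de,dt),\\
x_0&=2,\qquad y_T=0,\qquad J(v)=E\Big[\int_0^T\alpha_0\tanh^2v_t\,dt+y_0\Big].
\end{aligned}\right.
\end{equation}
After compensating $\nu$, it has the form \eqref{eq:state}--\eqref{eq:cost} and satisfies (A).

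\begin{thm}\textbf{(Failure in Dimension One)}\label{thm:scalar}
Let $\pi\neq0$, and let the subfiltration be arbitrary. In problem \eqref{eq:scalar}, every $v\in\V$ is admissible, has a decoupled linearization, and has the unique adjoint process $(p,q,\beta,k)=(0,0,0,-1)$. Optimal controls exist, and none of them is stationary.
\end{thm}

\begin{proof}
Put $R=\int_0^1\alpha_0\tanh v_t\,dt\in[-1,1]$ and $V=3\int\alpha_1d\nu\ge0$. Any solution has $x_2=2+R-V\le3$. Since $V$ is independent of $R$ and has no atom in $(0,\infty)$, we have $x_2\ne0$ a.s. Moreover, $x$ is constant on $[3,4]$ and on $[7,8]$, and
\begin{equation}\label{eq:between}
x_2\le x_3=x_4\le x_2+1\le4 .
\end{equation}
For $4\le t\le7$ we have $y_t=E[\rho(x_7-4)\,|\,\F_t]$. Lemma \ref{lem:trap}, applied with $j=6$, $\Xi_0=x_6-4$ and $\Xi_1=x_7-4$, gives $x_6\le5$ a.s.

We claim that $x_4\notin(0,1)$ a.s. Otherwise there is $\delta\in(0,\frac13)$ such that the event $G=\{\delta\le x_4\le1-\delta\}$ has positive probability. On $(4,6]$ the state $x$ moves only by jumps. A jump at a time $t\in(4,5)$ multiplies $x-\frac12$ by
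\[
1-\alpha_4(t)\alpha(x_{t-})/\alpha(\tfrac12)^2\in[0,1].
\]
On $G$, and for $t$ in the middle third of $(4,5)$, this factor is at most $1-\alpha(\frac13)\alpha(\delta)/\alpha(\frac12)^2<1$. A number of such jumps depending only on $\delta$ therefore brings $x_5$ into $[\frac13,\frac23]$. If $\nu$ then has exactly one jump in $(5,6]$, lying in the middle third, we get $x_6\ge x_5+5>5$. This pattern of jumps has positive probability and is independent of $G$. The contradiction proves the claim.

As $\sigma_1$ and $\sigma_2$ vanish outside $(0,1)$, it follows that $x_6=x_4\le4$. Lemma \ref{lem:trap} now gives $x_7=x_6$, so $y=0$ on $[4,8]$. By \eqref{eq:between} and the claim, $x_3\le0$ when $x_2<0$, and $x_3\ge1$ when $x_2>0$. Thus $\chi(x_3)=Y:=\one_{\{x_2>0\}}$, and
\[
y_t=E[Y\,|\,\F_t]\int_t^T\alpha_3\quad(t\ge0),\qquad x_t=x_2+Y\int_0^t\alpha_2\quad(t\ge2).
\]
Conversely, these formulas and the martingale representation of $Y$ define a solution in $\HH$. Hence $v$ is admissible.

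Along this solution, the quantities $\alpha_2\chi'(y)$, $\alpha_3\chi'(x)$, $\alpha_4\sigma_1'(x)$, $\alpha_5\sigma_2'(x)$ and $\alpha_7\rho'(x-4)$ all vanish. The linearized backward equation thus has zero generator, and $\nabla_xH(t)=0$. As in Lemma \ref{lem:adj}, we obtain $p=q=\beta=0$ and $k=-1$. Consequently
\[
\nabla_vH(t)=2\alpha_0(t)\tanh v_t/\cosh^2v_t .
\]
This variable is $\G_t$-measurable, so $v$ is stationary only if $v=0$ a.e. on $(0,1)\times\Omega$.

Let $\Phi(s)=s^2+P(V<2+s)$, which is continuous on $[-1,1]$. Since $y_0=P(V<2+R)$, Jensen's inequality gives $J(v)\ge E\Phi(R)$, with equality for deterministic constant controls. Every stationary control has cost $\Phi(0)$.

The function $3\alpha$ is Lipschitz, and its range contains $[0,3]$ because $\max\alpha>1$. By considering the event that $\nu$ has exactly one jump in $(1,2)$, we find $c>0$ with $P(2-s\le V<2)\ge cs$ for $0<s<1$. Hence
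\[
\min_{[-1,1]}\Phi<\Phi(0)\le1\le\Phi(\pm1).
\]
The minimum is attained at some $s_*\in(-1,1)$. The constant control $\operatorname{artanh}s_*$ is therefore optimal, and its cost is strictly smaller than that of every stationary control.
\end{proof}

\end{document}
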